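# The Optimal Forgetting Problem in Rule-Based Stream Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule-based stream reasoner must decide which data it can drop. For recursive temporal Datalog this is undecidable, and the standard remedy is to fix all objects in advance. We show that forgetting can nevertheless be done optimally over an infinite object domain, once a memory budget is given.

For any forward-propagating query, possibly with stratified negation, and any budget $m$, our algorithm is correct on every stream that some correct deterministic reasoner can process while holding at most $m$ objects, current input included. On these streams it retains only objects that every correct deterministic reasoner must retain, plus a number of bits independent of the stream's length. On other streams it may err.

For streams with boundedly many objects per time point, we prove that every such query needs either constant memory or $\Omega((\log T)^{1/k})$ objects within $T$ steps, where $k$ is its arity. For these streams, negation-free queries and given background facts, we also classify window validity by a computable parameter called retention. The problem is ExpSpace-complete for retention zero, Ackermann-complete for retention at most one, and undecidable for retention at most two.

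## 1 Introduction

Monitoring tasks in cloud operations, fraud detection and industrial sensing concern objects that come and go: machines are provisioned, accounts are opened, and sensors are replaced. Temporal extensions of Datalog allow such tasks to be stated declaratively (Chomicki and Imieliński 1988; Zaniolo 2012). Among them, the *forward-propagating queries* of Ronca et al. (2018b) combine recursion with tractable evaluation.

**Example 1.** The nodes of a cluster are created on demand. Leadership should be claimed only once. An alarm is due when a leader fails, and permanently after a second claim.

$$\begin{aligned}
\mathsf{Claim}(x,t)&\to\mathsf{Lead}(x,t) &&(1)\\
\mathsf{Lead}(x,t-1)&\to\mathsf{Lead}(x,t) &&(2)\\
\mathsf{Lead}(x,t-1)\land\mathsf{Claim}(y,t)&\to\mathsf{Clash}(t) &&(3)\\
\mathsf{Clash}(t-1)&\to\mathsf{Clash}(t) &&(4)\\
\mathsf{Clash}(t)&\to\mathsf{Alarm}(t) &&(5)\\
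\mathsf{Lead}(x,t)\land\mathsf{Fail}(x,t)&\to\mathsf{Alarm}(t) &&(6)
\end{aligned}$$

By Rule (2), a reasoner that materialises these rules stores every claimant forever. Yet only the first claimants affect the output, and only until the next claim.

Ronca et al. (2018b) control memory by materialising facts within a window, and they study when a window size is valid. Two obstacles separate this approach from the goal of storing as little as possible.

1. Window validity is undecidable. Their decision procedure for recursive queries needs a fixed set of objects, which Example 1 does not have.
2. A window discards facts by age, and may therefore keep unboundedly more than is needed. Discarding by relevance appears out of reach, since deciding whether data can be forgotten is undecidable too (Ronca et al. 2018a).

Our main result concerns the second obstacle. In Section 3 we describe the *live* objects, which every correct deterministic reasoner must hold. In Section 4 we give an algorithm that, for a budget $m$, holds only live objects and is correct for as long as any correct deterministic reasoner could stay within $m$ objects. It places no restriction on arity or on forward recursion, and it allows stratified negation.

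The algorithm cannot decide liveness, and it may discard live objects. We prove that this cannot affect an answer until the stream has exceeded the budget of every correct reasoner. After that point the algorithm may err without noticing.

The same technique shows that a window validated on $m$ objects remains valid over an infinite domain, as long as at most $m$ objects at a time are stored, live or being read. For streams of bounded *rate*, that is, with boundedly many objects per time point, it also yields a gap between constant and polylogarithmic memory.

In Section 5 we turn to the first obstacle, for bounded-rate streams, negation-free queries and given background facts. The *retention* of a query is the number of long-unmentioned objects that a single stored fact can contain. Window validity is decidable up to retention one, whatever the arity and recursion of the rules. This covers Example 1, and the intrusion detection example of Ronca et al. (2018b) with given warning levels and infinitely many nodes. For these queries, optimal forgetting needs no budget.

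The two proofs that are only sketched in the text are given in full in the appendix.

## 2 Preliminaries

**Syntax.** Time points are non-negative integers. A predicate is *rigid* or *temporal*, and temporal predicates have one time argument. Input predicates are EDB and derived ones are IDB.

A rule is *forward-propagating* if it is a Datalog rule over rigid predicates, or has the form $\beta_1\land\dots\land\beta_n\to P(\mathbf s,t)$. In the latter case $P$ is IDB, some $\beta_i$ is temporal, and each temporal $\beta_i$ has a time argument $t-j$ with $j\ge0$ written in unary. The largest such $j$ is the rule's *radius*. Head variables must occur in the body.

An *fp-query* $Q$ is a finite set of such rules with a temporal output predicate $P_Q$ that occurs in no body. Rigid background facts are given, and count as rules of $Q$. An *fp$^\neg$-query* may also negate body atoms. Each variable must then occur in a positive body atom, and negation must be stratified when atoms with $j>0$ are treated as input.

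The objects mentioned in $Q$ are its *constants*. We reserve the word *object* for the others, which form a countably infinite set $\Delta$, and write $\mathrm{obj}(Z)$ for the objects occurring in $Z$. Maps from $\Delta$ to $\Delta$ act on facts and leave constants unchanged. Permutations move only finitely many objects, and $(a\;a')$ swaps $a$ and $a'$. To *fix* a set of objects is to fix each of its elements.

**Semantics.** A *batch* is the finite set of EDB facts received at one time point, without their timestamp. A *history* is a finite sequence of batches, and a *stream* is an infinite one. Throughout, we fix a *rate* $b\in\{1,2,\dots,\infty\}$. Unless stated otherwise, each batch mentions at most $b$ objects.

Let $\rho$ be the maximum of 1 and the radii in $Q$. A *state* is a finite set of temporal facts whose time arguments are replaced by *ages* in $\{1,\dots,\rho\}$. The state $X(p)$ of a history $p$ contains the given and derived facts at its last $\rho$ time points, the latest having age 1. Such states are *reachable*.

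Since rules look back at most $\rho$ steps,
$$X(\varepsilon)=\emptyset,\qquad X(pI)=F(X(p),I),$$
where $F$ evaluates the rules at one time point and then updates the ages. The *answers* at that time point, $G(X,I)$, are the $P_Q$-facts of age 1 in $F(X,I)$. Both functions are defined on arbitrary states. For a non-empty history $u$, we write $G(X,u)$ for the answers at the last step when $u$ is processed from $X$.

Suppose that $Q$ has $c$ constants and $s$ predicates, each with at most $k\ge1$ non-time arguments. We call $k$ the *arity*. States over $n\geq 1$ given objects are subsets of a set of at most
$$N(n)=\rho\, s\,(n+c)^k$$
facts, and $F$ is computable on them in space polynomial in $|Q|+N(n)$. We use two standard properties.

- **(P1)** For fp$^\neg$-queries, $\mathrm{obj}(F(X,I))\subseteq\mathrm{obj}(X)\cup\mathrm{obj}(I)$, and $\pi F(X,I)=F(\pi X,\pi I)$ for each permutation $\pi$.
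- **(P2)** For fp-queries and each map $h$, if $h(X)\subseteq Y$ and $h(I)\subseteq J$, then $h(F(X,I))\subseteq F(Y,J)$.

**Reasoning.** The *window algorithm* with window size $w$ stores all facts at the last $w$ time points. Ronca et al. (2018b) prove that, for an fp-query $Q$, it outputs exactly the answers to the query $Q^w$ formed by the rules of radius at most $w$. We regard $Q^w$ as having the predicates, constants and $\rho$ of $Q$. The size $w$ is *valid* if $Q$ and $Q^w$ have the same answers on every stream. This holds if and only if $Q$ is *contained* in $Q^w$, meaning that each answer to $Q$ is an answer to $Q^w$.

## 3 Live Objects

We first identify what a reasoner cannot avoid storing. The notion is that of a least support (Gabbay and Pitts 2002), known for data words as the set of memorable values (Benedikt, Ley, and Puppis 2010).

Write $X\equiv Y$ if $G(X,u)=G(Y,u)$ for all non-empty histories $u$. For a set $O$ of objects, write $X\equiv_O Y$ if this holds whenever $\mathrm{obj}(u)\subseteq O$. The relation $\equiv$ is preserved by reading a batch and, by (P1), by applying a permutation. Likewise, $\equiv_O$ is preserved by batches over $O$ and by permutations of $O$.

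**Definition 2.** An object $a\in\mathrm{obj}(X)$ is *live* in $X$ if $(a\;a')X\not\equiv X$ for $a'\notin\mathrm{obj}(X)$. The set of live objects is $L(X)$. A finite set $A$ *supports* $X$ if $\pi X\equiv X$ for every permutation $\pi$ fixing $A$.

**Lemma 3.** *For every fp$^\neg$-query, $L(X)$ is the least set supporting $X$. Moreover:*

1. *$L(\pi X)=\pi L(X)$, and $X\equiv Y$ implies $L(X)=L(Y)$;*
2. *if permutations $\pi$ and $\pi'$ agree on $L(X)$, then $\pi X\equiv\pi'X$;*
3. *$L(F(X,I))$ and $\mathrm{obj}(G(X,I))$ are subsets of $L(X)\cup\mathrm{obj}(I)$.*

*Proof.* The permutations with $\pi X\equiv X$ form a group, so "$(a\;a')X\equiv X$" is an equivalence relation on objects. All objects outside $X$ lie in one class, whose complement is $L(X)$. In particular, the choice of $a'$ in Definition 2 is immaterial.

A permutation fixing $L(X)$ is a product of swaps within that class, so $L(X)$ supports $X$. If $A$ supports $X$, then the cofinitely many objects outside $A$ are pairwise equivalent, and so $L(X)\subseteq A$. Items 1 and 2 follow.

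For item 3, let $\pi$ fix $L(X)\cup\mathrm{obj}(I)$. Then $\pi F(X,I)=F(\pi X,I)\equiv F(X,I)$, and similarly $\pi G(X,I)=G(X,I)$. A finite set of facts invariant under all such $\pi$ can mention no other object. ∎

We compare our algorithm with arbitrary machines, which need not use rules or facts.

**Definition 4.** A *reasoner* is a deterministic machine, not necessarily computable, that reads batches presented as lists and outputs a set of facts after each. It is *correct* if it outputs the answers to $Q$ on every stream. It *holds at most* a finite set $A$ after a history $p$ if its configurations after $p$ and $\pi p$ coincide for every permutation $\pi$ fixing $A$.

Thus, objects are forgotten when renaming them leaves no trace in memory.

**Proposition 5.** *If a correct reasoner holds at most $A$ after $p$, then $L(X(p))\subseteq A$. Some correct reasoner holds at most $L(X(p))$ after every $p$.*

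*Proof.* Equal configurations produce equal outputs. Hence $\pi X(p)=X(\pi p)\equiv X(p)$ whenever $\pi$ fixes $A$, so $A$ supports $X(p)$. For the second claim, use the $\equiv$-class of $X(p)$ as the configuration. ∎

Compressing identifiers does not evade this bound. If $X(p)$ has $j$ live objects, the renamings of $p$ within a set of $n\ge|\mathrm{obj}(p)|$ objects have $\binom nj$ different live sets. They therefore require $\binom nj$ different configurations.

**Definition 6.** A history or stream is *$m$-feasible* if $|L(X(p))\cup\mathrm{obj}(I)|\le m$ for each of its prefixes $pI$.

By Proposition 5, these are exactly the inputs that some correct reasoner can process with room for $m$ objects. The optimal reasoner in that proposition, however, cannot be implemented directly.

**Proposition 7.** *Given an fp-query of arity two, a history $p$ and an object $a$, it is undecidable whether $a\in L(X(p))$, already for $b=2$.*

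*Proof.* Containment of Boolean Datalog queries $D_1,D_2$ of arity two is undecidable (Shmueli 1993). Indeed, such a query can ask for a path between marked nodes that spells a word of a given context-free language.

Stream their input facts, accumulate them using rules like (1) and (2), and evaluate each $D_i$ at every time point to obtain $\mathsf{Goal}_i(t)$. Every finite database can be supplied at rate two. Accumulate a fresh input predicate $\mathsf{Mark}$ in $\mathsf{Old}$, and add
$$\mathsf{Goal}_2(t)\to P_Q(t),\qquad \mathsf{Goal}_1(t)\land\mathsf{Old}(x,t)\land\mathsf{Test}(x,t)\to P_Q(t).$$

Let $p$ be the single batch $\{\mathsf{Mark}(a)\}$. If $D_1$ is contained in $D_2$, the last rule is redundant and $a$ is not live. Otherwise, a counterexample database followed by $\mathsf{Test}(a)$ distinguishes $X(p)$ from $(a\;a')X(p)$. ∎

## 4 An Optimal Stream Reasoning Algorithm

By Proposition 7, no algorithm can maintain the exact list of live objects for all queries. We now show that a budget removes the need to do so.

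### 4.1 The Algorithm and Its Correctness

Algorithm 1 evaluates the query over a finite pool of objects, which we call *names*. An injective table $\nu$ assigns names to objects of the stream. One name, $\bot$, is never assigned.

> **Algorithm 1: Stream reasoning with recycled names**
>
> **Parameters:** an fp$^\neg$-query $Q$, a budget $m\geq 1$, and a pool $O$ of $m+1$ names including $\bot$.
>
> 1. Set $Y:=\emptyset$ and let $\nu$ be empty. Then repeat Lines 2–6.
> 2. Receive a batch $I$. Stop if $|\mathrm{dom}(\nu)\cup\mathrm{obj}(I)|>m$.
> 3. Extend $\nu$ to $\mathrm{obj}(I)$, giving the new objects, in order of appearance, the first unassigned names other than $\bot$.
> 4. Output $\nu^{-1}(\alpha)$ for each $\alpha\in G(Y,\nu I)$ whose names are all assigned.
> 5. Set $Y:=F(Y,\nu I)$.
> 6. Delete from the table each $a$ such that $(\nu(a)\;\bot)Y\equiv_O Y$.

Line 6 leaves $Y$ unchanged, so the next owner of a name inherits the facts of the previous one. Its test considers only continuations over the pool, so it may delete a live object. If that object returns, it may receive a different name. None of this affects the answers on feasible inputs.

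**Theorem 8.** *Let $Q$ be an fp$^\neg$-query. On every $m$-feasible history, Algorithm 1*

1. *does not stop, and outputs exactly the answers to $Q$; and*
2. *has only live objects in its table after each step.*

*Between steps it stores the table and $N(m)$ bits. Apart from the table and the input, each step needs space polynomial in $|Q|+N(m+1)$.*

Renaming the input only renames the objects in the table, so the algorithm holds at most $\mathrm{dom}(\nu)$. By Proposition 5, it is therefore optimal at every step of every feasible stream.

*Proof.* Let $X$ be the true state of the history read so far, and let $R=O\setminus\mathrm{ran}(\nu)$. We show that, between steps, there is a permutation $\pi$ such that

- (a) $\pi$ agrees with $\nu$ on $\mathrm{dom}(\nu)$;
- (b) $\mathrm{dom}(\nu)\subseteq L(X)$ and $\pi L(X)\subseteq O$;
- (c) $\pi X\equiv_O Y$;
- (d) $\sigma Y\equiv_O Y$ for every permutation $\sigma$ of $R$.

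Intuitively, $\pi$ gives a name to every live object, including those already deleted. Condition (d) makes it irrelevant which unassigned names the deleted ones have.

Initially $X=Y=\emptyset$, and the identity will do. Now let $I$ be the next batch and $A=L(X)\cup\mathrm{obj}(I)$. Feasibility gives $|A|\le m$, so by (b) the algorithm does not stop. Let $\nu'$ be the table after Line 3. Then $\mathrm{dom}(\nu')\subseteq A$.

*Matching the new names.* By (b) and $|A|\le|O|$, some permutation $\pi_1$ agrees with $\pi$ on $L(X)$ and maps $A$ into $O$. By Lemma 3, $\pi_1X\equiv\pi X$.

Both $\pi_1$ and $\nu'$ map $\mathrm{obj}(I)\setminus\mathrm{dom}(\nu)$ injectively into $R$. Hence there is a permutation $\sigma$ of $R$ such that $\pi'=\sigma\pi_1$ agrees with $\nu'$. We have $\pi'A\subseteq O$, and (c) and (d) give
$$\pi'X\equiv_O\sigma Y\equiv_O Y.$$
Put $J=\nu'I=\pi'I$, $X'=F(X,I)$ and $Y'=F(Y,J)$. Since $J$ is a batch over $O$,
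$$\pi'G(X,I)=G(Y,J)\qquad\text{and}\qquad \pi'X'\equiv_O Y'.\tag{7}$$

*The output.* Let $o\in O\setminus\mathrm{ran}(\nu')$. The swap $(o\;\bot)$ leaves $J$ unchanged, and by (d) it preserves $Y$ up to $\equiv_O$. Therefore
$$(o\;\bot)\,G(Y,J)=G(Y,J)\qquad\text{and}\qquad (o\;\bot)\,Y'\equiv_O Y'.\tag{8}$$
The name $\bot$ occurs in neither $Y$ nor $J$, and hence not in $G(Y,J)$. By (8), $o$ does not occur there either. So all names in $G(Y,J)$ are assigned, and by (7) Line 4 outputs $G(X,I)$.

*The invariant after Line 6.* We use $\pi'$. Condition (a) is immediate, and (c) is part of (7). Each name $o$ that is now unassigned satisfies $(o\;\bot)Y'\equiv_O Y'$, either by (8) or by the test in Line 6. These swaps generate all permutations of the unassigned names, which gives (d). By Lemma 3, $L(X')\subseteq A$, so $\pi'L(X')\subseteq O$.

It remains to show that Line 6 deletes each $a\in\mathrm{dom}(\nu')\setminus L(X')$. Since $|O|=m+1$, there is a name $z\in O\setminus\pi'A$. Neither $\nu'(a)$ nor $z$ is live in $\pi'X'$. Thus, by Lemma 3 and (7), the swap $(\nu'(a)\;z)$ preserves $Y'$ up to $\equiv_O$. As $z\notin\mathrm{ran}(\nu')$, so does $(z\;\bot)$, by (8). Hence so does
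$$(\nu'(a)\;\bot)=(z\;\bot)\,(\nu'(a)\;z)\,(z\;\bot),$$
and $a$ is deleted. This proves (b).

*Resources.* The state $Y$ mentions only the $m$ names other than $\bot$, so it takes $N(m)$ bits. To refute $Y_1\equiv_O Y_2$, guess a history over $O$ batch by batch while storing the two current states. Savitch's theorem gives the space bound. ∎

Line 6 is a fixed-domain test whose outcome depends only on $Y$ and a name. It can therefore be tabulated before any data arrives.

### 4.2 Consequences

Validating a window on a fixed domain now gives a guarantee over the infinite one.

**Corollary 9.** *Let $Q$ be an fp-query, and let $w$ be valid for all streams over some set of $m$ objects. Consider any history such that, at each step, at most $m$ objects in total are stored by the window algorithm, live for $Q$, or in the current batch. Then the window algorithm outputs the answers to $Q$ on this history.*

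*Proof.* Run $Q$ and $Q^w$ side by side, tagging their facts and answers. The joint system satisfies (P1), which is all that the correctness argument for Theorem 8 uses.

A set supporting both components supports the joint state. By Proposition 5, the objects live for $Q^w$ are stored by the window algorithm. The history is thus $m$-feasible for the joint system. By (7), the joint answers at each step are a renaming of those on a history over $m$ objects, where $Q$ and $Q^w$ agree. ∎

Next, let $\lambda(T)$ be the largest number of live objects after a history of length at most $T$.

**Theorem 10.** *Let $b$ be finite, and let $Q$ be an fp$^\neg$-query of arity $k$. Exactly one of the following holds.*

1. *For some $m$, Algorithm 1 is correct on all streams, and so a constant number of objects and bits suffices.*
2. *$\lambda(T)=\Omega((\log T)^{1/k})$.*

*For $b=1$ and each $k\ge2$, some fp$^\neg$-query of arity $k$ has $\lambda(T)=\Theta((\log T)^{1/k})$.*

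*Proof.* The two cases exclude each other by Proposition 5. If $\lambda$ is bounded by $j$, then all streams are $(j+b)$-feasible, and Theorem 8 applies.

Otherwise, fix $j$ and take a shortest history $p$ with $|L(X(p))|>j$. It is $(j+b)$-feasible. Fix a set $O'$ of $j+b$ objects. We claim that each prefix $p'$ of $p$ has a history $q$ over $O'$ and a permutation $\pi$ with $X(q)\equiv\pi X(p')$.

This is clear for the empty prefix. Suppose it holds for $p'$, and let $I$ be the next batch. Then $\pi L(X(p'))=L(X(q))\subseteq O'$. By feasibility, some permutation $\pi'$ agrees with $\pi$ on $L(X(p'))$ and maps $\mathrm{obj}(I)$ into $O'$. By Lemma 3, appending $\pi'I$ to $q$ proves the claim for $p'I$.

So a state with more than $j$ live objects is reachable using only $O'$. There are at most $2^{N(j+b)}$ states over $O'$, and a shortest history reaching this state repeats none. Hence $\lambda(2^{N(j+b)})>j$. As $N(n)=O(n^k)$ and $\lambda$ is non-decreasing, case 2 follows.

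For tightness, consider a query that stores a set of *admitted* objects, their order of admission, and a binary counter with one bit for each $k$-tuple of them. The counter is incremented at each step. A bit flips if no lexicographically smaller tuple holds a zero, which takes one auxiliary predicate of arity $k$. The object in the current batch is admitted only if all bits are one, so that the counter returns to zero.

The query outputs input objects that were admitted earlier, so all admitted objects are live. Their number is unbounded, but raising it from $j$ to $j+1$ takes at least $2^{j^k}$ steps. The state mentions at most one other object. ∎

## 5 Window Validity for an Infinite Object Domain

We now seek guarantees that hold on all streams, feasible or not. In this section $b$ is finite and queries are negation-free.

### 5.1 Retention

**Definition 11.** An object is *$d$-dormant* in a history if it occurs in none of the last $d$ batches. The *retention* of $Q$ is the largest $r\ge1$ such that, for every $d$, the state of some history of any rate has a fact with $r$ distinct $d$-dormant objects. It is zero if there is no such $r$.

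**Lemma 12.** *Let $Q$ be an fp-query.*

1. *The retention of $Q$ is computable in exponential time.*
2. *If it is less than $r$, then no fact in the state of a history has $r$ distinct $N(r+1)$-dormant objects.*
3. *If it is zero, then reachable states have at most $b\,N(2)$ objects. Otherwise, on some stream of rate two, the state has $\Omega(T)$ objects after $T$ steps.*

*Proof.* Fix $r\ge1$, objects $a_1,\dots,a_r,*$, and $N=N(r+1)$. Let $U$ be the batch of all EDB facts over these objects and the constants. Let $V\subseteq U$ consist of the facts mentioning no $a_i$.

By (P2), reading $U$ repeatedly from $\emptyset$ gives increasing states, which reach a fixpoint $Z_0$ within $N$ steps. Put $Z_{i+1}=F(Z_i,V)$. Then $Z_1\subseteq F(Z_0,U)=Z_0$, so these states decrease and are constant from $Z_N$ on.

If a fact of $Z_N$ mentions all the $a_i$, then the histories $U^NV^d$ show that the retention is at least $r$. Conversely, suppose that the state of some history has a fact with $r$ distinct $N$-dormant objects. Map these to $a_1,\dots,a_r$ and all other objects to $*$. Each batch is mapped into $U$, and each of the last $N$ batches into $V$. By (P2), the fact is mapped into $Z_N$. This proves item 2, and testing each $r\le k$ gives item 1.

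The first half of item 3 is item 2 for $r=1$. For the second half, concatenate copies of $U^N$ for $r=1$, using a new $a_1$ in each copy. Every batch contains $V$, so by (P2) each of these objects remains in the state forever. ∎

**Example 13.** Non-recursive queries have retention zero, as does any Datalog query evaluated over the last few batches. The intrusion detection query of Ronca et al. (2018b) has retention one when its warning levels are given as background facts. Its facts about two nodes expire, while its blacklist persists.

The query in Example 1 has retention one. Its first leader remains live however long it is dormant, so every equivalent fp-query has positive retention. For $b\ge2$, no rewriting into an fp-query and no valid window therefore avoids linear growth. In contrast, at most $b$ objects are ever live, so Algorithm 1 with budget $2b$ is correct on all streams.

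### 5.2 Decidability and Complexity

**Lemma 14.** *Let $Q_1,Q_2$ be fp-queries of retention at most one, with the same constants, EDB predicates and output predicate. Given reachable states $X_1,X_2$ of these queries and a finite rate $b$, one can decide in Ackermannian time whether $G_1(X_1,u)\subseteq G_2(X_2,u)$ for all non-empty histories $u$. If both retentions are zero, exponential space suffices.*

*Proof sketch.* Boundedly many objects have been mentioned recently. No fact links two of the others, so the others fall into finitely many types. By (P2), duplicating such an object cannot destroy a counterexample. Tracing a shortest counterexample backwards therefore yields a slowly growing sequence of vectors with no increasing pair, whose length is bounded by a quantitative form of Dickson's lemma. ∎

Below, Ackermann-completeness is under primitive recursive reductions (Schmitz 2016).

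**Theorem 15.** *Given an fp-query $Q$ including its background facts, a window size $w$ and a finite rate $b$, deciding whether $w$ is valid on all streams of rate $b$ over $\Delta$ is*

- *ExpSpace-complete for queries of retention zero;*
- *Ackermann-complete for queries of retention at most one; and*
- *undecidable for queries of retention at most two, already for $b=2$.*

*Proof sketch.* The upper bounds follow from Lemma 14 for $Q$ and $Q^w$. The lower bounds use, respectively, the hard instances of Ronca et al. (2018b), counter machines with resets, and the queries from Proposition 7. ∎

In the decidable cases, optimal forgetting needs no budget.

**Corollary 16.** *Given a finite rate and an fp-query of retention at most one, one can construct a computable correct reasoner that holds only live objects after every history.*

*Proof.* Run Algorithm 1 with an infinite pool and no size check, deleting $a$ exactly when $\nu(a)\notin L(Y)$. The state $Y$ and its renamings are reachable, so Lemma 14 decides this condition.

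We maintain that $\mathrm{dom}(\nu)=L(X)$ and that $\pi X\equiv Y$ for every permutation $\pi$ extending $\nu$. Choose $\pi$ to extend the table after Line 3. Then $\pi G(X,I)=G(Y,\nu I)$ and $\pi F(X,I)\equiv F(Y,\nu I)$. By Lemma 3, the output is correct and the invariant is restored. ∎

Finally, Ronca et al. (2018b) also consider a variant of the window algorithm that reasons from stored input facts only. At time $\tau$, it outputs the answers that follow from the batches at times $\tau-w,\dots,\tau$. For this variant, retention plays no role.

**Proposition 17.** *Given any fp-query, a window size $w$ and a finite rate $b$, correctness of the input-only variant on all streams over $\Delta$ is decidable in exponential space.*

*Proof.* By (P2), the variant can err only by missing an answer $\alpha$. Map all objects outside $\alpha$ and the last $w+1$ batches to one new object. This preserves the rate bound and those batches, and $\alpha$ remains an answer by (P2).

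Hence, if there is a counterexample, there is one over $b(w+1)+k+1$ objects. It can be guessed batch by batch while storing the state and the last $w+1$ batches. ∎

## 6 Related Work

Ronca et al. (2018a) introduced the forgetting and window problems for temporal Datalog, proved them undecidable, and solved them for a non-recursive fragment. Ronca et al. (2018b) introduced fp-queries and proved that window validity is ExpSpace-complete over a fixed domain. Delays and windows are studied further by Ronca et al. (2022). Our step function is that of their window algorithm, and the full batches in Lemma 12 resemble their critical updates.

In databases, Chomicki (1995) and Toman (2001) encode histories in space that is independent of their length but grows with the set of objects seen. Arasu et al. (2004) characterise bounded memory for conjunctive stream queries. Artale et al. (2025) study a different static analysis problem, data complexity, for linear monadic temporal programs.

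The closest ideas come from automata over infinite alphabets. Restricting such automata to finitely many values goes back to Kaminski and Francez (1994). Lemma 3 and Proposition 5 restate the nominal Myhill–Nerode theory (Bojańczyk, Klin, and Lasota 2014) in our setting. Havelund and Peled (2018) reuse names in first-order monitors when the stored relations no longer distinguish their owners from unseen values.

Clemente, Lasota, and Piórkowski (2022) show that bounded supports yield a deterministic register automaton, which corresponds to the first case of Theorem 10. Their procedure for finding it relies on an equivalence test for one-register automata, and they prove determinisability undecidable for two registers. Theorem 8 needs no equivalence test over the infinite domain, and its guarantee applies to each feasible stream separately.

The proof of Lemma 14 follows the backward analysis of well-structured systems (Abdulla et al. 1996). The boundary between retention one and two parallels that between one and two registers (Demri and Lazić 2009).

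## 7 Conclusion and Future Work

We have shown that forward-propagating queries admit a computable reasoner that is correct, and holds only indispensable objects, on every stream that a correct deterministic reasoner could process within a given budget. For negation-free queries on bounded-rate streams, we have also classified window validity over an infinite domain by retention.

Several questions remain. Theorem 8 relies on the symmetry of the object domain, so it does not cover order comparisons or metric constraints on stored timestamps. Our lower bounds on memory do not cover randomised reasoners. Finally, the test in Line 6 can take time exponential in $N(m+1)$, and large budgets will require classes of queries for which it is cheaper.

## A Appendix

### A.1 Proof of Lemma 14

Run the two queries side by side, tagging facts with 1 or 2. The joint step function $F$ satisfies (P1) and (P2). Let $X_0$ be the tagged union of $X_1$ and $X_2$ without their output facts, which no rule reads. Put $E=\mathrm{obj}(X_0)$ and $d=\max(N_1(3),N_2(3))$, where $N_i$ is the function $N$ for $Q_i$. Let $k$ bound both arities.

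**Configurations.** Consider a tuple $C=(X;A_1,\dots,A_d)$, where $X$ is a joint state and each $A_i$ is a set of at most $b$ objects. The objects in $E\cup A_1\cup\dots\cup A_d$ are *active*, and the other objects of $X$ are *passive*. The set $\mathrm{obj}(C)$ comprises both kinds. We call $C$ a *configuration* if no fact has two distinct passive objects.

The successor $C\cdot I$ is $(F(X,I);\mathrm{obj}(I),A_1,\dots,A_{d-1})$, with all facts that have two distinct passive objects removed. A configuration is *bad* if it has an output fact of age 1 with tag 1 whose counterpart with tag 2 is missing.

Start from $C_0=(X_0;\emptyset,\dots,\emptyset)$. Along a run, each passive object has occurred in the input but not in the last $d$ batches. By Lemma 12, no fact is ever removed. Hence the inclusion fails if and only if a bad configuration is reachable from $C_0$.

If both retentions are zero, Lemma 12 shows that reachable configurations have no passive objects. Up to renaming they have exponential size, so reachability is decidable in exponential space by Savitch's theorem.

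**An ordering.** Write $C\preceq C'$ if, after applying to $C$ a permutation fixing $E$:

- the two configurations have the same sets $A_i$;
- their states satisfy $X\subseteq X'$; and
- $h(X')\subseteq X$ for some map $h$ fixing $\mathrm{obj}(C)$.

This relation is transitive.

**Claim 18.** *If $C\preceq C'$ and $C$ reaches a bad configuration in $i$ steps, then so does $C'$.*

*Proof.* Suppose that $C$ is bad. Its offending fact lies in $X'$. If the counterpart were in $X'$, then $h$ would fix it and place it in $X$. So $C'$ is bad.

For the inductive step, let $I$ be the first batch of the run from $C$. After renaming that run, the objects of $I$ outside $C$ also lie outside $C'$. We may then assume that $h$ fixes $\mathrm{obj}(I)$. By (P2),
$$F(X,I)\subseteq F(X',I)\qquad\text{and}\qquad h(F(X',I))\subseteq F(X,I).$$
Since $h$ fixes the active objects, it does not increase the number of passive objects in a fact. Both inclusions therefore survive the removal of facts, and $C\cdot I\preceq C'\cdot I$. ∎

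**Shrinking.** The *type* of a passive object is the set of facts mentioning it, with the object replaced by a placeholder. Put $n=|E|+bd+1$. Over any fixed $n-1$ objects there are at most $\Theta=2^{N_1(n)+N_2(n)}$ types.

Given a configuration $C$ and a finite set $K$, keep the active objects, the objects in $K$, and one representative of each type that occurs. Let $C^K$ be the configuration whose state $X^K$ consists of the facts over kept objects. It has at most $|K|+n+\Theta$ objects.

Let $g$ send each discarded object to the representative of its type and fix all other objects. No fact has two passive objects, so $g(X)\subseteq X^K$. In particular, $C^K\preceq C$.

**Bounding a shortest run.** Let $C_0,\dots,C_\ell$ be a shortest run to a bad configuration, and put $e=k+b+n+\Theta$. We construct $D_0,\dots,D_\ell$ such that:

- $D_i\preceq C_{\ell-i}$;
- $D_i$ reaches a bad configuration in $i$ steps; and
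- $D_i$ has at most $e(i+1)$ objects.

Take $D_0=C_\ell^K$, where $K$ consists of the objects of the offending fact. Given $D_i$, write $C_{\ell-i}=C\cdot I$ with $C=C_{\ell-i-1}$, and let $X$ be the state of $C$. By construction, $D_i\preceq C\cdot I$ holds without renaming. Put $K=\mathrm{obj}(D_i)\cup\mathrm{obj}(I)$ and $D_{i+1}=C^K$. The first and third conditions follow from shrinking.

For the second, (P2) gives
$$g(F(X,I))\subseteq F(X^K,I)\subseteq F(X,I).$$
The map $g$ fixes every fact of $D_i$. So the state of $D_{i+1}\cdot I$ lies between those of $D_i$ and $C\cdot I$. The map witnessing $D_i\preceq C\cdot I$ therefore also witnesses $D_i\preceq D_{i+1}\cdot I$, and Claim 18 applies.

There are no $i<j$ with $D_i\preceq D_j$. Otherwise $D_i\preceq C_{\ell-j}$, and Claim 18 would give a run to a bad configuration of length $\ell-j+i<\ell$.

Rename the active objects of each $D_i$, fixing $E$, into one set of $n-1$ objects. The *shape* of $D_i$ consists of its sets $A_1,\dots,A_d$, its facts without passive objects, and the set of types that occur. Shapes form a finite set $S$. Let $v_i\in\mathbb N^\Theta$ count the passive objects of each type.

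If $D_i$ and $D_j$ have the same shape and $v_i\le v_j$, then $D_i\preceq D_j$. To see this, match the passive objects type by type, and map each surplus object to a matched one of its type.

We thus have a sequence in $S\times\mathbb N^\Theta$ with $\|v_i\|_\infty\le e(i+1)$, in which no $i<j$ have equal shapes and $v_i\le v_j$. Figueira et al. (2011) show that the length of any such sequence is bounded by an Ackermannian function of $|S|+\Theta+e$. These parameters are elementary in the input size. It therefore suffices to inspect, up to renaming, all histories of at most that length. ∎

### A.2 Proof of Theorem 15

**Upper bounds.** On every history, the state of $Q^w$ is included in that of $Q$, so its retention is no larger. Apply Lemma 14 to $Q$ and $Q^w$ with empty initial states.

**Retention zero.** In the ExpSpace-hard instances of window validity constructed by Ronca et al. (2018b), EDB predicates have only a time argument. These queries have retention zero, and neither the domain nor the rate affects them.

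**From containment to validity.** For the other two cases we use a simplified form of their reduction. Let $Q_1,Q_2$ have radius at most one, disjoint IDB predicates, and Boolean outputs $P_1,P_2$. Take their union and add, for a fresh EDB predicate $A$,
$$A(t-2)\land P_1(t)\to P(t),\qquad P_2(t)\to P(t).$$

Window size one disables only the first of these rules, so it is valid if $P_1$ always implies $P_2$. Conversely, take a history on which $P_1$ holds without $P_2$. Prefixing two empty batches and then adding $A$ to every batch shows that the window is invalid. The reduction changes neither the rate nor the arity, and retention never exceeds arity.

**Retention two.** The queries computing $\mathsf{Goal}_1$ and $\mathsf{Goal}_2$ in Proposition 7 have arity two and radius one. At rate two, the first is contained in the second if and only if $D_1$ is contained in $D_2$. This is undecidable.

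**Retention one.** Consider a machine with finitely many locations, whose transitions increment, decrement or reset a counter. Counters start at zero, and a decrement is blocked at zero. Deciding whether a location $q_f$ is reachable from $q_0$ is Ackermann-hard (Schnoebelen 2010).

Let $b=1$. The EDB predicates are $\mathsf{Obj}(x,t)$, $\mathsf{Start}(t)$, and $T_\theta(t)$ for each transition $\theta$. Query $Q_1$ has the rules $\mathsf{Start}(t)\to S_{q_0}(t)$ and $S_{q_f}(t)\to P_1(t)$. For each transition $\theta$ from $q$ to $q'$, it also has
$$\begin{aligned}
S_q(t-1)\land T_\theta(t)&\to S_{q'}(t) &&\text{if }\theta\text{ is not a decrement},\\
S_q(t-1)\land T_\theta(t)\land\mathsf{Obj}(x,t)&\to K_i(x,t) &&\text{if }\theta\text{ increments counter }i,\\
S_q(t-1)\land T_\theta(t)\land\mathsf{Obj}(x,t)\land K_i(x,t-1)&\to S_{q'}(t) &&\text{if }\theta\text{ decrements counter }i,\\
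K_i(x,t-1)\land T_\theta(t)&\to K_i(x,t) &&\text{if }\theta\text{ does not reset counter }i.
\end{aligned}$$

Query $Q_2$ derives $P_2$ from the moment that one of the following has occurred:

- two distinct predicates among $\mathsf{Start}$ and the $T_\theta$ hold together;
- $\mathsf{Start}$ holds at two time points; or
- the same object accompanies decrements at two time points.

Persistent predicates with at most one object argument detect these events. Both queries thus have arity one and radius one.

Given a run to $q_f$, stream $\mathsf{Start}$ followed by its transitions. Supply a new object with each increment. With each decrement, supply an unused object added to that counter since its last reset. At the end, $P_1$ holds and $P_2$ does not.

Conversely, suppose that $P_1$ holds at some time point and $P_2$ does not. Up to then, $\mathsf{Start}$ has occurred exactly once, each later time point carries exactly one transition, and these transitions form a path from $q_0$ to $q_f$.

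Each decrement on this path is justified by an earlier increment of the same counter, with the same object and no reset of that counter in between. Distinct decrements have distinct objects, and at rate one each increment has at most one object. Distinct decrements are therefore justified by distinct increments. Hence no decrement is blocked, and the path is a run of the machine. ∎
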